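# Idle power determines the approximability of energy aware scheduling under global DVFS

Claude

*Autonomous unpublished manuscript*

## Abstract

When all cores of a chip share one clock, the energy of a parallel application depends on its schedule as well as on its frequencies. Trehan, Vandierendonck, Karakonstantis and Nikolopoulos show how to select frequencies for a given schedule, but leave open how to find a good schedule. This article determines how well that can be done in polynomial time, up to factors depending only on the exponent $\alpha$ of dynamic power.

Let an idle core draw a fixed fraction $K\in(0,1)$ of the dynamic power of an active core. Let the number $M$ of cores be part of the input, and let the deadline be at least six times the unavoidable memory stall time. Without preemption, list scheduling is within a factor $O(K^{-(1-1/\alpha)})$ of the minimum energy, and we prove a matching lower bound under the Exponential Time Hypothesis. With preemption, under the same assumptions, the best ratio is $\Theta(\log^{\alpha-1}(2/K))$, and it is $\Theta(\log^{\alpha-1}M)$ when $K=0$. The lower bounds rest on a new hardness theorem for approximate common supersequences.

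## 1 Introduction

Dynamic Voltage and Frequency Scaling (DVFS) saves energy by running a processor no faster than a deadline requires. Under *global* DVFS a single frequency serves the whole chip. This simplifies the hardware, but it couples the tasks: speeding up one urgent task raises the power of every core.

For an application given as a task graph, Gerards, Hurink and Kuper [9] showed that the best schedule minimizes a *weighted makespan*, in which each cycle is weighted by a concave function of the number of active cores. Trehan et al. [20] added memory stalls and the dynamic power of idle cores, and proposed a scheduling criterion for this richer model. These criteria describe what an energy aware scheduler should look for. We ask whether an efficient scheduler can find it.

The answer is governed by the idle power ratio $K$ of [20]. The table gives the best ratio to the minimum energy that a polynomial time algorithm can guarantee.

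| | without preemption | with preemption |
|---|---|---|
| fixed $K\in(0,1)$ | $\Theta(K^{-(1-1/\alpha)})$ | $\Theta(\log^{\alpha-1}(2/K))$ |
| $K=0$ | between $M^{\Omega(1)}$ and $O(M^{1-1/\alpha})$ | $\Theta(\log^{\alpha-1}M)$ |

The upper bounds assume a deadline of at least six times the unavoidable stall time, which is no restriction when there are no memory accesses. The lower bounds take $M$ as part of the input and assume the Exponential Time Hypothesis (ETH). The bound $M^{\Omega(1)}$ uses its randomized version.

The upper bounds without preemption come from list scheduling, which never looks at energy. Thus, for every fixed $K>0$, designing a non-preemptive scheduler around energy improves the worst case guarantee by at most a constant factor. Allowing preemption improves it exponentially.

The main work is in the lower bounds. A concave cost rewards running similar program phases in lockstep. If threads are written as strings of phases, a short common supersequence gives a cheap schedule. The converse fails, because a cheap schedule may run a small part of every thread out of step. Hardness of the shortest common supersequence problem is therefore not enough. Theorem 3 gives instances over $L$ letters in which either all the strings fit into a sequence 30 times their length, or every sequence up to $\Omega(L)$ times their length misses a constant fraction of their letters.

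**Related Work:** When each core has its own frequency and only active cores consume energy, Pruhs, van Stee and Uthaisombut [19] gave a polylogarithmic approximation. Bampis, Letsios and Lucarelli [1] improved it to a constant. For global DVFS, Gerards et al. [9] bound the loss of a class of makespan oriented schedulers. Our Lemma 2 is an elementary bound of that kind, and Lemma 1 adapts their frequency rule to memory stalls. We know of no published superconstant hardness result for either model [9, 20], nor of a polylogarithmic approximation for their preemptive versions. Our preemptive algorithm starts from a relaxation that balances critical path against area, as in [1, 16].

Jiang and Li [14] and Bhatia, Khuller and Naor [4] proved inapproximability for common supersequences and for a version on task graphs. Das and Sun [5] reduce these problems to resource scheduling by representing letters with chains of different granularity, a device also used for job shops by Mastrolilli and Svensson [17]. Lemma 5 uses the same device. Bhangale, Chakraborty and Kumar [3] reduce the alphabet of the related common subsequence problem by encoding letters as words.

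The proof of Theorem 3 borrows several ideas. Feige and Kilian [7] used zero knowledge to prove hardness of a covering problem. Proofs that open a few shares of a secret shared computation come from Ishai et al. [13]. Codes that separate the members of a short list appear in [15], and random codes for list decoding of insertions and deletions in [11]. We also use the induced matching construction of Fischer et al. [8].

**Outline of the paper:** Section 2 recalls the model. Section 3 states the results and reduces energy to weighted makespan. Section 4 gives the algorithms. Section 5 derives the lower bounds from Theorem 3, and Section 6 concludes. Theorem 3 is proved in the Appendix.

## 2 Model

We use the model of [20].

**Application:** There are $N$ tasks with precedence constraints forming a directed acyclic graph. Task $i$ needs $cw_i$ CPU cycles. We write $W$ for the total workload and $P$ for the largest workload of a path. Every task makes $d$ memory accesses per cycle, each of latency $t_a$. The stall time per cycle is $\delta=dt_a\ge0$.

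**Computing Platform:** There are $M$ identical cores with a common frequency, which may be any positive real number. All running tasks advance at the same rate, so a schedule can be laid out on a continuous axis measured in cycles. A *non-preemptive* schedule gives each task one interval on one core. A *preemptive* schedule may give it finitely many disjoint intervals, on any cores. Stretches in which no task runs are deleted.

**Power:** With $m$ cores active at frequency $f$, the chip draws
$$m'c_1f^\alpha+c_2f+c_3,\qquad m'=m+K(M-m).$$
Here $c_1>0$, $c_2,c_3\ge0$ and $0\le K<1$. All parameters are rational. We fix $\alpha>1$ and put $\beta=1/\alpha$. Constants in asymptotic notation depend only on $\alpha$, and logarithms are binary. The ratio of the largest to the smallest value of $m'$ is
$$\kappa=M/1'\le\min(M,1/K),\qquad\text{where } 1'=1+K(M-1)\ge KM.$$

**Parallelism and Energy-Performance model:** Let $w_m$ be the number of cycles during which exactly $m$ cores are active, and let $f_m$ be the frequency used for them. The completion time and energy are
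$$t=\sum_m w_m\Big(\frac1{f_m}+\delta\Big),\qquad E=\sum_m w_m(1+\delta f_m)\big(m'c_1f_m^{\alpha-1}+c_2\big)+c_3t .$$
The *makespan* and *weighted makespan* are
$$S=\sum_m w_m,\qquad \bar S=\sum_m (m')^\beta w_m .$$
Let $S^*$ and $\bar S^*$ be their minima over the schedules allowed. Since $m'\ge1'$ and $(m')^\beta\ge mM^{\beta-1}$,
$$S^*\ge\max(P,W/M),\qquad \bar S^*\ge(1')^\beta S^*,\qquad \bar S^*\ge WM^{\beta-1}.\tag{1}$$

## 3 Energy Optimization

The problem is to choose a schedule and frequencies that minimize $E$ subject to $t\le t_{budget}$. A solution exists exactly when $t_{budget}>\delta S^*$. For $\delta>0$, even this is NP-hard to decide [21], so an approximation guarantee needs some slack. We call the budget *loose* if $t_{budget}\ge6\delta S^*$.

**Theorem 1.** *On instances with a loose budget, one can meet the budget in polynomial time with energy within the following factor of the minimum:*

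1. *$O(\kappa^{1-1/\alpha})$ without preemption, using any list schedule;*
2. *$O(\log^{\alpha-1}(2\kappa))$ with preemption.*

By the sparsification lemma [12], ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$. Randomized ETH implies the same for algorithms with bounded error.

**Theorem 2.** *There is $c=c(\alpha)>0$ with the following properties. They hold for every fixed $\delta\ge0$, with $M$ part of the input, even if $c_2=c_3=0$ and the budget is loose.*

1. *Under ETH, for every fixed $K\in(0,1)$, no polynomial time algorithm has ratio $cK^{-(1-1/\alpha)}$ without preemption.*
2. *Under ETH, for every fixed $K\in(0,1)$, none has ratio $c\log^{\alpha-1}(2/K)$ with preemption.*
3. *Under ETH, for $K=0$, none has ratio $c\log^{\alpha-1}M$ for all large $M$ with preemption.*
4. *Under randomized ETH, for $K=0$, none has ratio $M^c$ for all large $M$ without preemption.*

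Both theorems pass through the weighted makespan.

**Lemma 1.** *Fix a schedule.*

*(a) Every choice of frequencies has $t\ge\delta S$ and $E\ge c_1\bar S^\alpha t^{1-\alpha}+c_2S+c_3t$.*

*(b) For $u>0$, the frequencies given by $1/f_m=\delta/10+u(m')^\beta/\bar S$ have*
$$t=1.1\,\delta S+u,\qquad E\le11\big(c_1\bar S^\alpha u^{1-\alpha}+c_2S\big)+c_3t.$$

*Proof.* Hölder's inequality gives
$$\bar S\le\Big(\sum_m w_mm'f_m^{\alpha-1}\Big)^\beta\Big(\sum_m w_m/f_m\Big)^{1-\beta}.$$
The last sum is at most $t$, which gives (a). For (b), substitute $\delta f_m\le10$ and $f_m\le\bar S/(u(m')^\beta)$ into the formula for $E$. ∎

## 4 Scheduling algorithms and their energy

A *list schedule* starts a ready task whenever a core is free, and never preempts.

**Lemma 2.** *Every list schedule has $S\le2S^*$ and $\bar S\le4\kappa^{\beta(1-\beta)}\bar S^*$.*

*Proof.* Graham's bound [10] is $S\le P+W/M\le2S^*$. Also $\sum_m m'w_m\le KMS+W$. By concavity,
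$$\bar S\le S^{1-\beta}(KMS+W)^\beta\le(KM)^\beta S+S^{1-\beta}W^\beta .$$
By (1), the first term is at most $2\bar S^*$ and the second is at most $2\kappa^{\beta(1-\beta)}\bar S^*$. ∎

**Lemma 3.** *With preemption, a schedule with $S\le5S^*$ and $\bar S=O(\log^{1-\beta}(2\kappa))\,\bar S^*$ can be found in polynomial time.*

*Proof.* Call the powers of two in $((1')^\beta/2,\ M^\beta]$ *levels*. There are $J=O(\log(2\kappa))$ of them. We split task $i$ into pieces, with $x_{iy}\ge0$ cycles at level $y$, by the linear program
$$\begin{aligned}\text{minimize } C\quad\text{subject to}\quad&\textstyle\sum_y x_{iy}=cw_i&&\text{for every task }i,\\ &\textstyle\sum_{i\in\pi}\sum_y x_{iy}\,y\le C&&\text{for every path }\pi,\\ &\textstyle\sum_{i,y}x_{iy}\,y^{1-\alpha}\le C.\end{aligned}$$
The path constraints can be written with one completion variable per task. Irrational coefficients can be rounded up at the cost of a factor two.

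Take a schedule attaining $\bar S^*$, and assign each cycle of each task to the level $y$ with $y\le(m')^\beta<2y$. Every path sum is at most $\bar S^*$. The last sum is at most $2^{\alpha-1}\bar S^*$, because $my^{1-\alpha}\le2^{\alpha-1}(m')^\beta$. Hence the optimum satisfies $C=O(\bar S^*)$.

Put $S_0=\max(P,W/M)$, and let $y_0$ be the power of two in $[C/S_0,2C/S_0)$. Raise every level below $y_0$ to $y_0$. This preserves the last constraint.

Now form a virtual schedule on unlimited cores. A piece of $x$ cycles at level $y$ lasts $xy$, the pieces of a task run in series, and everything starts as early as possible. Its length $C'$ is at most $C+y_0P$. Thus $C'\le3C$ and $C'/y_0\le2S_0$.

Cut the virtual schedule at all endpoints of pieces. Consider a resulting interval of length $\Delta$, in which $n_y$ pieces of level $y$ run. All these pieces belong to mutually independent tasks, and a piece of level $y$ receives $\Delta/y$ cycles. Execute them on the real cores one level at a time. If $n_y\le M$, run the pieces side by side. Otherwise use McNaughton's wrap-around rule [18], which keeps all cores busy for $n_y\Delta/(yM)$ cycles. Treating the intervals in order gives a feasible schedule.

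The levels are distinct powers of two, all at least $y_0$, so
$$S\le2C'/y_0+W/M\le5S_0.$$
One level in one interval contributes at most
$$\frac\Delta y\Big((KM)^\beta+n_y^\beta+n_yM^{\beta-1}\Big)$$
to $\bar S$. The first terms sum to at most $4C'$, since every level exceeds $(KM)^\beta/2$. The third terms sum to $WM^{\beta-1}\le\bar S^*$. By Hölder's inequality, the middle terms sum to
$$\sum\Delta\,(n_yy^{-\alpha})^\beta\le(JC')^{1-\beta}\Big(\sum\Delta\, n_yy^{-\alpha}\Big)^\beta\le(3JC)^{1-\beta}C^\beta .\qquad∎$$

*Proof of Theorem 1.* Either lemma gives $S\le5S^*$ and $\bar S\le\rho\bar S^*$, where $\rho\ge1$ is its stated factor. For $u\le t_{budget}/12$, the frequencies of Lemma 1(b) meet a loose budget.

Compare with any feasible solution, of energy $E_0$ and completion time $t_0$. By Lemma 1(a), $t_0\ge\delta S^*$ and
$$E_0\ge c_1(\bar S^*)^\alpha t_0^{1-\alpha}+c_2S^*+c_3t_0.$$
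At $u=t_0/12$, the energy bound of Lemma 1(b) is therefore $O(\rho^\alpha)E_0$. The algorithm minimizes that explicit bound over $0<u\le t_{budget}/12$, to within a factor two. ∎

## 5 Idle power and the limits of energy aware scheduling

Write $\operatorname{LCS}(X,y)$ for the length of a longest common subsequence of two strings. A family $X_1,\dots,X_k$ of strings of length $\ell$ is *$(R,\eta)$-scattered* if every string $y$ of length at most $R\ell$ satisfies
$$\sum_{j=1}^k\big(\ell-\operatorname{LCS}(X_j,y)\big)\ge\eta k\ell .$$

**Theorem 3.** *There is an absolute constant $\eta>0$ such that the following holds for all large $n$. Given a 3-CNF formula with $n$ clauses and an integer $44\le L\le\sqrt n$, one can construct in time $2^{O(n/\log n)}$ a family of $k=2^{O(\log^3n)}$ strings of equal length $\ell$ over $\{1,\dots,L\}$ such that:*

1. *if the formula is satisfiable, the strings have a common supersequence of length at most $30\ell$;*
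2. *otherwise the family is $(\eta L,\eta)$-scattered.*

*A randomized construction has $k=n^{50}$, with property 2 holding with probability $1-o(1)$.*

The proof is in the Appendix. The order $L$ in property 2 is best possible, since $\ell$ repetitions of the alphabet contain every string of length $\ell$.

To turn strings into a task graph, we represent each letter $h$ by a *module*. A module is a series of stages. Each stage is a set of independent tasks of equal workload, all of which precede all tasks of the next stage. The string $X_j$ becomes *thread* $j$, the series of the modules of its letters. Different threads are independent.

A common supersequence yields a *lockstep schedule*. For each of its positions in turn, run together, stage by stage, the modules embedded at that position.

To analyze arbitrary schedules, we designate certain stages as *bursts*. Let $1/v_h$ be the total length of the bursts of module $h$, counting one task per burst. At a point $\tau$ of the cycle axis, let $x_j(\tau)$ be the fraction of the tasks of its current burst that thread $j$ is running. It is zero if no such task runs. Over each occurrence of module $h$ in thread $j$ we have $\int v_hx_j=1$. Define
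$$F_h(\tau)=\frac1k\sum_{j\text{ in a module }h\text{ at }\tau}x_j(\tau),\qquad\text{so that}\qquad\int\sum_hv_hF_h=\ell .$$
Put $\theta=2/(\eta L)$. Let $Y_h=F_h$ where $F_h<\theta$, and $Y_h=0$ elsewhere. Thus $Y_h$ measures work on letter $h$ that is done out of step.

**Lemma 4.** *If the family is $(\eta L,\eta)$-scattered, every schedule, preemptive or not, has $\int\sum_hv_hY_h\ge\eta\ell/2$.*

*Proof.* Let $A_h(\tau)=\int_0^\tau v_h\mathbf 1[F_h\ge\theta]$. Build a string $y$ by writing $h$ whenever $A_h$ first reaches a positive multiple of $1/2$, breaking ties arbitrarily. Since $\sum_hA_h\le\ell/\theta$, we have $|y|\le\eta L\ell$.

Call an occurrence of module $h$ in thread $j$ *aligned* if more than half of its integral $\int v_hx_j$ comes from points with $F_h\ge\theta$. Since $x_j\le1$, the function $A_h$ then grows by more than $1/2$ between the start and the end of the occurrence. So an $h$ is written strictly between them.

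The aligned occurrences of thread $j$ therefore form a common subsequence of $X_j$ and $y$. At least $\eta k\ell$ occurrences are not aligned, and each contributes at least $1/(2k)$ to the integral in the statement. ∎

Without preemption, we make letters differ in granularity.

**Lemma 5.** *Let $K\le L^{-\alpha}$. From the family of Theorem 3 one can build in time $2^{o(n)}$ a non-preemptive instance with $M=kL^{\lceil\alpha\rceil}$ such that $\bar S^*\le90\,\ell M^\beta$ in case 1, and $\bar S^*=\Omega(L^{1-\beta})\,\ell M^\beta$ in case 2.*

*Proof.* Let $b=L^{\lceil\alpha\rceil}$. Module $h$ consists of $L^h$ repetitions of two stages:

- a burst of $b$ tasks, each of workload $L^{-h}$;
- a *spacer*, which is one task of workload $L^{1-h}$.

Thus $v_h=1$. Multiplying all workloads by $L^L$ would make them integers.

In case 1, use the lockstep schedule. At each position of the supersequence, the bursts have total length 1 and cost at most $M^\beta$. The spacers have total length $L$, and during them $m'\le k+KM\le2L^{-\alpha}M$. They cost at most $2M^\beta$. There are at most $30\ell$ positions.

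In case 2, we first show that different letters barely overlap. Take an occurrence of $h$ in thread $j$ and an occurrence of $h'>h$ in thread $j'$, and restrict $x_j,x_{j'}$ to them. Each burst task of the first runs in a single interval $I$ of length $L^{-h}$. If $g$ bursts of the second do work in $I$, then $I$ contains $g-1$ whole spacers of length $L^{1-h'}$. Hence $g\le1+L^{h'-h-1}$ and
$$\int_Ix_{j'}\le gL^{-h'}\le2L^{-h-1}.$$
The function $x_j$ is $1/b$ times the sum of the indicators of $bL^h$ such intervals. So $\int x_jx_{j'}\le2/L$ for these two occurrences.

For any two threads, fewer than $2\ell$ pairs of occurrences have overlapping spans. With $Y=\sum_hY_h$, it follows that
$$\int Y^2\le\theta\int\sum_hF_h+\sum_{h\ne h'}\int F_hF_{h'}\le(\theta+4/L)\,\ell=O(\ell/L).$$
Hölder's inequality gives
$$\Big(\int Y\Big)^{2-\beta}\le\Big(\int Y^\beta\Big)\Big(\int Y^2\Big)^{1-\beta}.$$
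By Lemma 4, $\int Y^\beta=\Omega(L^{1-\beta})\,\ell$. At least $MY(\tau)$ cores are active at $\tau$, so $\bar S\ge M^\beta\int Y^\beta$. ∎

With preemption, we make letters differ in width. This requires exponentially smaller idle power.

**Lemma 6.** *Let $K\le2^{-L}$. From the family of Theorem 3 one can build in time $2^{o(n)}$ a preemptive instance with $M=k2^L$ such that $\bar S^*\le120\,\ell k^\beta$ in case 1, and $\bar S^*=\Omega(L^{1-\beta})\,\ell k^\beta$ in case 2.*

*Proof.* Module $h$ is one burst of $2^h$ tasks, each of workload $2^{-\lfloor\beta h\rfloor}$. Thus $v_h\le2^{\beta h}$. In case 1, a position of the lockstep schedule with letter $h$ has $m'\le2k2^h$, and so costs at most $4k^\beta$.

In case 2, let $ku(\tau)$ be the number of active cores. Then $Y_h\le\min(\theta,u2^{-h})$. Splitting the sum at $2^h=u/\theta$ gives two geometric series, and
$$\sum_hv_hY_h\le\sum_h2^{\beta h}\min(\theta,u2^{-h})=O(\theta^{1-\beta}u^\beta).$$
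Integrating and applying Lemma 4, we get $\bar S\ge k^\beta\int u^\beta=\Omega(L^{1-\beta})\,\ell k^\beta$. ∎

*Proof of Theorem 2.* In either construction, set $c_1=1$, $c_2=c_3=0$ and $t_{budget}=1+6\delta W$. Every schedule has $S\le W$, so the budget is loose. Lemma 1, with $u=t_{budget}/2$ in part (b), shows that the minimum energy is
$$\Theta\big((\bar S^*)^\alpha\,t_{budget}^{1-\alpha}\big).$$
The two cases are therefore separated by an energy factor $\Omega(L^{\alpha-1})$. The instances have size $2^{o(n)}$. A polynomial time algorithm whose ratio is a small enough multiple of $L^{\alpha-1}$ would decide satisfiability in time $2^{o(n)}$.

For part 1, use Lemma 5 with $L=\lfloor K^{-\beta}\rfloor$. For part 2, use Lemma 6 with $L=\lfloor\log(1/K)\rfloor$. If this gives $L<44$, the claimed ratio is below 1 for small $c$, and there is nothing to prove.

For parts 3 and 4, take $L=\lfloor\sqrt n\rfloor$. In Lemma 6, $\log M=L+O(\log^3n)=\Theta(L)$, which gives part 3. In Lemma 5 with the randomized construction, $M=L^{O(1)}$, which gives part 4. ∎

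**Scheduling Criteria:** For memory intensive workloads, Trehan et al. propose minimizing
$$\frac{\sum_m(m')^{1/(\alpha+1)}w_m}{t_{budget}-\delta S}$$
over feasible schedules. The numerator is $\bar S$ with $\alpha+1$ in place of $\alpha$, so Lemmas 2 and 5 apply to it. The denominator is $\Theta(t_{budget})$ for a list schedule under a loose budget, and for every schedule of our hard instances. Hence, under the assumptions of Theorems 1 and 2 and for fixed $K>0$, the best non-preemptive ratio for this criterion is $\Theta(K^{-\alpha/(\alpha+1)^2})$. List scheduling again attains it.

## 6 Conclusion and Future Work

Under ETH and a loose budget, the idle power ratio $K>0$ determines the approximability of energy minimization up to constant factors, both with and without preemption. Our constant $c$ is small, so the lower bounds describe the growth of the ratio as clock gating improves. They give no numerical limit for a particular chip.

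Three questions remain. For $K=0$ without preemption, the correct exponent of $M$ is not determined. The lower bounds do not cover a fixed number of cores. Finally, the reduction takes subexponential time, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices.

## Appendix A Proofs

**Theorem 3 (restated).** *For large $n$ and $44\le L\le\sqrt n$, a 3-CNF formula with $n$ clauses can be turned in time $2^{O(n/\log n)}$ into $2^{O(\log^3n)}$ strings of equal length $\ell$ over $L$ letters. They have a common supersequence of length at most $30\ell$ if the formula is satisfiable, and are $(\eta L,\eta)$-scattered otherwise, for an absolute $\eta>0$. With randomization and error probability $o(1)$, $n^{50}$ strings suffice.*

The proof has four steps. In Step 1, each string lists what one test can see of a zero knowledge proof. A test reads only a small part of the proof, so writing out whole proofs would give a supersequence that is too long. Step 2 breaks the letters into small pieces. Step 3 secret shares the pieces so that every test reads a constant fraction of what is written. Step 4 reduces the alphabet to $L$ letters.

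The notation below is independent of the scheduling model. Throughout, $n$ is large, "polylog" means $\log^{O(1)}n$, and $\mathrm e$ is Euler's number.

### A.1 Two tools

A *code* assigns to each letter of one alphabet a nonempty set of words over another, all of one length $\lambda$. To *encode* a family is to replace each occurrence of a letter by one of its words.

Let $z$ be a positive integer and $0<\gamma\le1/2$. The *list* of a string $y$ consists of the letters having a word $u$ with $\operatorname{LCS}(u,y)>(1-\gamma)\lambda$. The code is *$(z,\Lambda,\gamma)$-decodable* if every $y$ of length at most $z\lambda$ has a list of size at most $\Lambda$.

**Lemma 7.** *Encoding an $(R,\eta)$-scattered family with a $(z,\Lambda,\gamma)$-decodable code gives an $(R',\gamma\eta/2)$-scattered family, where $R'=\min(\eta z/2,\ R/(2\Lambda))$.*

*Proof.* Let the original strings $X_j$ have length $\ell$, and let $|y'|\le R'\lambda\ell$. Cut $y'$ into pieces of length $z\lambda$, the last possibly shorter. There are at most $\eta\ell/2$ cuts.

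Mark every $\lceil\lambda/2\rceil$-th position of $y'$. Form $y$ by writing, for each marked position in order, the list of the piece containing it. Then $|y|\le2R'\ell\Lambda\le R\ell$.

Fix a longest common subsequence of $y'$ and the encoding of $X_j$. Call an occurrence of a letter in $X_j$ *good* if more than $(1-\gamma)\lambda$ letters of its word are matched. Each cut separates the matches of at most one occurrence.

Every other good occurrence is matched within one piece, so its letter is in the list of that piece. Its matches span more than $\lambda/2$ positions, so their span contains a marked position. These spans are disjoint and in order. Hence $X_j$ has at most $\operatorname{LCS}(X_j,y)+\eta\ell/2$ good occurrences.

Summing over $j$, at least $\eta k\ell/2$ occurrences are not good. Each leaves at least $\gamma\lambda$ letters unmatched. ∎

Let $\mathcal L_\sigma$ be the sequence of points of $\{1,\dots,\sigma\}^\sigma$ in lexicographic order, each reduced modulo 2. Define $\mathcal L_\sigma^+$ in the same way from $\{1,\dots,\sigma+1\}^\sigma$. Then $|\mathcal L_\sigma^+|\le\mathrm e\,|\mathcal L_\sigma|$. A map $\pi:\mathbb F_2^\sigma\to\mathbb F_2^\sigma$ is *triangular* if
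$$\pi(\zeta)_i=\zeta_i+\Delta_i(\zeta_1,\dots,\zeta_{i-1})$$
for some functions $\Delta_i$.

**Lemma 8.** *Applying a triangular map to each term of $\mathcal L_\sigma$ gives a subsequence of $\mathcal L_\sigma^+$.*

*Proof.* Lift the map to integer points by adding $\Delta_i\in\{0,1\}$, evaluated on the earlier coordinates modulo 2, to coordinate $i$. The image lies in the larger box. Two points that first differ at coordinate $i$ receive the same additions in coordinates $1,\dots,i$. So the lifted map is strictly increasing in lexicographic order. ∎

### A.2 Step 1: strings from a zero knowledge proof

**Constraints.** We use Dinur's quasilinear PCP theorem [6], which builds on [2]. It converts the formula in polynomial time into a 3-CNF formula with $n\cdot\text{polylog}$ clauses. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least an absolute constant fraction of the new clauses.

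Make three copies of the variables, called classes 1, 2 and 3. Replace each clause by four constraints. One is the clause itself, with its $i$-th variable taken from class $i$. The other three say, for each of its variables, that the three copies agree.

We now have $n_1=n\cdot\text{polylog}$ constraints, each on one variable from each class. Any clause falsified by the class 1 values has a violated constraint. So, in the unsatisfiable case, every assignment violates at least a $10\varepsilon$ fraction of the constraints, for an absolute $\varepsilon>0$.

Let $s=\lceil n/\log^4n\rceil$. Divide each class into polylog *groups* of at most $s$ variables, and write the values of group $g$ as $x_g\in\mathbb F_2^s$. Divide the constraints into polylog *batches* of at most $s$ constraints, so that all constraints of a batch use the same three groups.

For a batch $c$ with groups $g_1,g_2,g_3$, let $\Phi_c(x_{g_1},x_{g_2},x_{g_3})\in\mathbb F_2^s$ indicate its violated constraints, padded with zeros. Each coordinate of $\Phi_c$ is a multilinear polynomial in one variable from each argument. Substitute $x_g=A_{g,0}+A_{g,1}$ and expand. Every monomial uses at most one of the two summands of each argument. We can therefore write
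$$\Phi_c=\sum_{\omega\in\{0,1\}^3}\Phi_{c,\omega}(A_{g_1,\omega_1},A_{g_2,\omega_2},A_{g_3,\omega_3}).\tag{2}$$

**One proof.** A proof consists of *blocks* $A_{g,0}$, $A_{g,1}$, $B_\omega$ and $C_{c,\omega}$, for all $g,c,\omega$. Each holds $s$ bits of *data*.

An honest proof is made from a satisfying assignment $x$, three *pads* $a_1,a_2,a_3\in\mathbb F_2^s$, and eight *masks* $\rho_\omega\in\mathbb F_2^s$ with sum zero. For $g$ in class $i$, its data are
$$A_{g,0}=a_i,\qquad A_{g,1}=a_i+x_g,\qquad B_\omega=\rho_\omega,$$
$$C_{c,\omega}=\rho_\omega+\Phi_{c,\omega}(A_{g_1,\omega_1},A_{g_2,\omega_2},A_{g_3,\omega_3}).$$

Each batch has the ten *checks* in the table, and each check reads at most eight blocks. The last column gives *simulated* data for these blocks. They pass the check and do not depend on $x$.

| check | condition | simulated data |
|---|---|---|
| term $\omega$ (eight checks) | $C_{c,\omega}=B_\omega+\Phi_{c,\omega}(A_{g_1,\omega_1},A_{g_2,\omega_2},A_{g_3,\omega_3})$ | $A_{g_i,\omega_i}=a_i$, $B_\omega=\rho_\omega$, $C_{c,\omega}=\rho_\omega+\Phi_{c,\omega}(a_1,a_2,a_3)$ |
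| sum | $\sum_\omega C_{c,\omega}=0$ | $C_{c,\omega}=\rho_\omega$ for all $\omega$ |
| mask | $\sum_\omega B_\omega=0$ | $B_\omega=\rho_\omega$ for all $\omega$ |

A *random check* picks one of the $n_1$ constraints and one of the ten checks of its batch. If arbitrary data pass all ten checks of a batch, then by (2) the assignment $A_{g,0}+A_{g,1}$ satisfies that batch. In the unsatisfiable case, any fixed data therefore fail a random check with probability at least $\varepsilon$.

**Repetition and digests.** Put $G=n^{24}$ and $q=\lceil3\log G\rceil+1$. Choose a multiple $r=O(\log^2n)$ of $q$ such that
$$G^22^{-q}+(G+1)^q\,\mathrm e^{-\varepsilon r/8}\le1/G.\tag{3}$$
Take $r$ copies of the proof, each with its own pads and masks. Let $Q_1$ be the total number of blocks, which is polylog, and put $D=qQ_1$. Let $\mathbb F$ be the field of size $2^{\lceil s/D\rceil}$, and fix $H\subseteq\mathbb F$ of size $16(q+D)$.

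Read the data of block $b$, padded with zeros, as a polynomial $\mathrm{dat}_b\in\mathbb F[T]$ of degree below $D$. The *value* of the block is
$$P_b(T)=\mu_b(T)+T^q\,\mathrm{dat}_b(T),$$
where $\mu_b$ is a freely chosen polynomial of degree below $q$. For each $h\in H$ we add a *digest*, whose value is the vector $(P_b(h))_b$.

Blocks and digests are called *locations*. Their number $Q$ is polylog, and each value takes $O(s)\le n$ bits. A letter is a pair consisting of a location and a possible value for it.

A *column* assigns a value to every location, and *covers* the $Q$ corresponding letters. A sequence of columns covers a string if some subsequence of the columns covers its letters one by one.

A *seed* consists of all pads, then seven free masks for each copy, then all $\mu_b$, in this order. It has
$$\sigma=10rs+O(s)=O(n/\log^2n)$$
bits. A satisfying assignment and a seed determine an *honest column*.

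**The strings.** A *test* consists of one outcome of a random check for each copy, together with points $h_1,\dots,h_q\in H$. There are $k=(10n_1)^r|H|^q=2^{O(\log^3n)}$ tests.

For a test $j$ and a seed $\zeta$, give the blocks read by the checks their simulated data, and give all other blocks zero data. Compute the block values and digests from these data and the $\mu_b$. The word $u_j(\zeta)$ has length $16r$ and consists of:

- for each copy, the letters of the blocks read, padded to eight by repetition;
- for each $i\le q$, the letter of the digest $h_i$, repeated $8r/q$ times.

String $j$ is the concatenation of $u_j(\zeta)$ over $\zeta\in\mathcal L_\sigma$. Its length is $\ell_1=16r\sigma^\sigma=2^{O(n/\log n)}$.

**Lemma 9.** *If the formula is satisfiable, one sequence of at most $\mathrm e\,\ell_1$ columns covers all the strings.*

*Proof.* Fix a satisfying assignment $x$ and a test $j$. We define a triangular map $\pi$ such that the honest column of $\pi(\zeta)$ covers every letter of $u_j(\zeta)$. In each copy, change the seed according to the check made there.

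- For term $\omega$, add $\omega_ix_{g_i}$ to $a_i$ for $i=1,2,3$.
- For the sum check, add $\Phi_{c,\omega}(a_1+\omega_1x_{g_1},a_2+\omega_2x_{g_2},a_3+\omega_3x_{g_3})$ to each $\rho_\omega$. By (2) these additions sum to zero, so the masks still sum to zero.
- For the mask check, change nothing.

Since the characteristic is two, the honest data of every block read now equal its simulated data. We leave $\mu_b$ unchanged for these blocks.

For every other block, add to $\mu_b$ the remainder of $T^q\,\mathrm{dat}_b(T)$ modulo $\prod_i(T-h_i)$. Here $\mathrm{dat}_b$ is the honest data under the changed pads and masks. The honest and simulated values of the block then agree at every $h_i$. Hence the digests read by the test agree too.

The additions to pads are constants. Those to masks depend only on pads, and those to the $\mu_b$ depend only on pads and masks. So $\pi$ is triangular.

List the honest columns of the seeds in $\mathcal L_\sigma^+$, repeating each $16r$ times. This sequence does not depend on $j$, and by Lemma 8 it covers string $j$. ∎

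**Lemma 10.** *If the formula is unsatisfiable, the code assigning to a test $j$ all the words $u_j(\zeta)$ is $(n^{23},\,k/G,\,\varepsilon/32)$-decodable.*

*Proof.* A string of length at most $16rn^{23}$ uses a set $Z$ of at most $G$ letters. Say that $Z$ *serves* a test if some word of the test has fewer than $\varepsilon r/2$ positions with letters outside $Z$. Every test in the list of the string is served. It suffices to show that $Z$ serves a uniformly random test with probability at most $1/G$.

Call $(h_1,\dots,h_q)$ *bad* if two distinct block polynomials occurring in $Z$ agree at $h_i$ for at least $q/2$ indices $i$. Two such polynomials agree on at most $1/16$ of $H$. So the tuple is bad with probability at most
$$G^2\,2^q\,16^{-q/2}=G^22^{-q}.$$

Fix a tuple that is not bad. A *record* specifies, for each $i$, either a letter of $Z$ at digest $h_i$ or a blank, with at most $q/2$ blanks. There are at most $(G+1)^q$ records.

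For each block $b$, at most one letter $(b,P)\in Z$ agrees with the $b$-entries of all digests in a given record. Assign the data of that letter to $b$, or zero data if there is no such letter. The record thus fixes data for all $r$ copies, independently of the checks.

Suppose that a test with this tuple is served through a word $u$. Fewer than $q/2$ of its $q$ digest letters lie outside $Z$, so the others form a record. Every block letter of $u$ that lies in $Z$ agrees with this record, and therefore carries the data that the record assigns. Fewer than $\varepsilon r/2$ copies have a block letter outside $Z$. In all remaining copies, the data of the record pass the check.

For a fixed record, however, the $r$ checks fail independently, each with probability at least $\varepsilon$. By Chernoff's bound, fewer than $\varepsilon r/2$ fail with probability at most $\mathrm e^{-\varepsilon r/8}$. A union bound over the records, together with (3), completes the proof. ∎

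Our strings encode the family whose $j$-th member is the letter $j$ repeated $|\mathcal L_\sigma|$ times. That family is $(k/2,1/2)$-scattered, since each position of a string $y$ can match only one member. By Lemmas 7 and 10, in the unsatisfiable case our strings are $(n^{22},\eta_1)$-scattered, with $\eta_1=\varepsilon/128$.

For the randomized construction, keep only $k=n^{50}$ independently sampled tests. There are $2^{O(n^{25})}$ sets $Z$ of at most $G$ letters. By Chernoff's bound, each serves more than $2k/G=2n^{26}$ sampled tests with probability at most $\mathrm e^{-n^{26}/3}$. With probability $1-o(1)$, Lemma 10 therefore holds with list size $2k/G$, and the same scattering follows. Lemma 9 is unaffected.

### A.3 Step 2: short values

Let $z=n^{11}$, and let $p$ be a power of two in $[8zn,16zn)$. Read each value $a$, padded to $n$ bits, as a polynomial of degree below $n$ over the field $\mathbb F_p$. Encode the letter $(b,a)$ by the word
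$$\big(b,(v,a(v))\big)_{v\in\mathbb F_p}.$$
The locations are unchanged, and values now lie in $\mathbb F_p^2$. Replacing each column by the corresponding $p$ columns preserves the covering of Lemma 9, with the same length ratio $\mathrm e$.

This code is $(z,8z,1/2)$-decodable. To see this, note that each word has $p$ distinct letters, and two words share fewer than $n$ letters. Suppose that $\Lambda$ words each have more than $p/2$ letters in a set of size at most $zp$. Apply Cauchy–Schwarz to the number of these words containing each letter of the set. This gives
$$(\Lambda p/2)^2\le zp\,(\Lambda p+\Lambda^2n).$$
Since $zn\le p/8$, we get $\Lambda\le8z$.

By Lemma 7, in the unsatisfiable case the family is now $(n^{10},\eta_2)$-scattered, with $\eta_2=\eta_1/4$.

### A.4 Step 3: folding a column into a short string

**Lemma 11.** *One can construct in time $2^{n^{o(1)}}$ a word $X(b,a)$ for each location $b$ and each $a\in\mathbb F_p^2$, all of one length $\lambda$ and over an alphabet $\Gamma$ of size $2^{\text{polylog}}$, such that:*

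*(a) for every column $\chi$, the $Q$ words $X(b,\chi_b)$ have a common supersequence of length at most $4\mathrm e\lambda$;*

*(b) the code $(b,a)\mapsto X(b,a)$ is $(n^3,n^7,1/8)$-decodable.*

*Proof.* We first build one large induced matching for each location, following [8]. Choose an even $\nu=O(\log Q)$ and vectors $v_b\in\{\pm1\}^\nu$ with $|\langle v_b,v_{b'}\rangle|\le\nu/2$ for $b\ne b'$. They can be chosen greedily, since by Hoeffding's inequality each vector excludes at most a fraction $2\mathrm e^{-\nu/8}$ of the candidates.

Let $V=\mathbb Z_{2\nu}^\nu$, so that $|V|=n^{o(1)}$. Put
$$U_b=\{x\in V:\ \langle v_b,x\rangle\bmod2\nu\in[0,\nu/2)\}.$$
Then $|U_b|=|V|/4$. Take a left and a right copy of $V$. The matching $E_b$ joins each left vertex $x\in U_b$ to the right vertex $x+v_b$. Let $I_b$ be the set of its $|V|/2$ endpoints.

The right vertices of $I_b$ have inner product with $v_b$ in $[\nu,3\nu/2)$ modulo $2\nu$. For $x\in U_b$ and $b'\ne b$, the product $\langle v_b,x+v_{b'}\rangle$ lies in $[-\nu/2,\nu)$ modulo $2\nu$. Hence:
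$$\text{for }b'\ne b,\text{ no edge of }E_{b'}\text{ has both ends in }I_b.\tag{4}$$
In particular, the matchings are disjoint.

A seed $\zeta$ now assigns an element $\zeta_f\in\mathbb F_p^2$ to each edge $f$. It has $\sigma'=n^{o(1)}$ bits. Given a column $\chi$, an edge $f\in E_b$ gives the *share* $\zeta_f$ to its left end and the share $\zeta_f+\chi_b$ to its right end.

The letter of a vertex consists of its name and its at most $Q$ shares, indexed by its edges. Let $\Gamma$ be the set of all possible such letters. Let $\operatorname{Row}(\chi,\zeta)$ list the letters of all $2|V|$ vertices in a fixed order.

Let $\chi^{b,a}$ be the column with value $a$ at $b$ and zero elsewhere. Define $X(b,a)$ as the concatenation, over $\zeta\in\mathcal L_{\sigma'}$, of $\operatorname{Row}(\chi^{b,a},\zeta)$ restricted to $I_b$. Its length is $\lambda=|\mathcal L_{\sigma'}|\,|V|/2=2^{n^{o(1)}}$.

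*Part (a).* Suppose $\chi_b=a$. For each $b'\ne b$ and each $f\in E_{b'}$ whose right end is in $I_b$, add $\chi_{b'}$ to $\zeta_f$. This translation $\pi$ of the seed is triangular. By (4), the rows $\operatorname{Row}(\chi,\pi(\zeta))$ and $\operatorname{Row}(\chi^{b,a},\zeta)$ agree on $I_b$.

By Lemma 8, $X(b,a)$ is a subsequence of the concatenation of $\operatorname{Row}(\chi,\xi)$ over $\xi\in\mathcal L_{\sigma'}^+$. That string does not depend on $b$, and its length is at most $4\mathrm e\lambda$.

*Part (b).* Let $z=n^3$ and $|y|\le z\lambda$. Suppose that more than $7\lambda/8$ letters of $X(b,a)$ are matched in $y$. The edges of $E_b$ pair up the letters within each row of $X(b,a)$. Of these $\lambda/2$ pairs, more than $3\lambda/8$ have both letters matched.

Call a row *long* if its first and last matches are more than $2z|V|$ apart in $y$. At most $\lambda/(2|V|)$ rows are long, and they contain at most $\lambda/8$ pairs. So more than $\lambda/4$ pairs are matched to positions at distance at most $2z|V|$.

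The string $y$ has at most $2z^2\lambda|V|$ pairs of positions this close. Each can arise in this way for at most one $(b,a)$. Indeed, its two letters name an edge, the edge determines $b$, and the two shares of the edge sum to $a$. The list of $y$ thus has size at most $8z^2|V|\le n^7$. ∎

Encode the family with these words. In the satisfiable case, replace each column of the covering sequence by the string from part (a). The result is an ordinary common supersequence, at most $4\mathrm e^2<30$ times as long as each string.

In the unsatisfiable case, Lemma 7 shows that the family is $(n^2,\eta_3)$-scattered, with $\eta_3=\eta_2/16$.

### A.5 Step 4: an alphabet of $L$ letters

Let $\lambda=2\lceil\log|\Gamma|\rceil$, which is polylog, and let $z=\lfloor L/44\rfloor$. Fix a string $y$ of length $z\lambda$ over $\{1,\dots,L\}$. A uniformly random word $u$ of length $\lambda$ has $\operatorname{LCS}(u,y)\ge\lambda/2$ with probability at most
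$$\binom\lambda{\lambda/2}\binom{z\lambda}{\lambda/2}L^{-\lambda/2}\le\Big(\frac{8\mathrm ez}L\Big)^{\lambda/2}\le\frac1{|\Gamma|}.$$

Choose one word for each letter of $\Gamma$ in turn. Let $N(y)$ count the words chosen so far with $\operatorname{LCS}(u,y)\ge\lambda/2$. Pick each new word to minimize $\sum_y2^{N(y)}$, where $y$ ranges over all strings of length $z\lambda$.

A random choice would multiply this sum by at most $1+1/|\Gamma|$ in expectation. The final sum is therefore at most $\mathrm eL^{z\lambda}$. So every $y$ has
$$N(y)\le z\lambda\log L+2\le n.$$
Shorter strings can be padded, so the code is $(z,n,1/2)$-decodable. Since $L\le\sqrt n$, exhaustive search makes these choices in time $2^{\sqrt n\cdot\text{polylog}}$.

Encode the family once more. In the satisfiable case, encoding the common supersequence preserves the length ratio of at most 30. In the unsatisfiable case, $z\ge L/88$, and Lemma 7 shows that the family is $(\eta_3L/176,\ \eta_3/4)$-scattered. We take $\eta=\eta_3/176$, an absolute constant.

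The number of strings has not changed since Step 1. Steps 2 to 4 multiply their length by $2^{n^{o(1)}}$, so the whole construction takes time $2^{O(n/\log n)}$. This proves Theorem 3. ∎
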